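# Policy Iteration with Exogenous Variables: Two Endogenous States Are Easy, Three Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** I count the iterations of Howard's policy iteration in dynamic programs with discount factor $\beta<1$ and an arbitrary exogenous Markov chain on $X$ states. Suppose that the endogenous variable is binary and that ties are broken by a fixed rule. With $A$ actions, the algorithm then finds an optimal policy within $2X(A-1)+1$ iterations, whatever the discount factor. With a compact action space, which covers logit choice, and utilities in $[0,1]$, it finds an $\epsilon$-optimal policy within $O\big(X\log\frac{2}{\epsilon(1-\beta)}\big)$ iterations. Both bounds fail with three endogenous states. There are three-mode switching problems with a single constant switching cost on which, for $\beta$ near one and a suitable initial policy, the number of iterations is exponential in $X$.

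**Keywords:** Markov decision process • policy iteration • exogenous variables • optimal switching • strongly polynomial algorithm

## 1. Introduction

Bray (2019) showed that a persistent exogenous variable need not slow down a dynamic program, because the policy responds only to differences in value across endogenous states. His endogenous policy iteration algorithm uses this fact to value each policy faster. His analysis does not say how many policies must be valued.

The general theory gives a discouraging answer. Its polynomial bounds grow with $1/(1-\beta)$, and for patient agents the iteration count can be exponential in the number of states. But the known hard examples let the agent steer a large state variable. In many applications the agent steers only a very small one, such as whether a firm is in a market. Does a small endogenous variable guarantee that policy iteration is fast?

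I show that it does if the variable takes two values, and that it does not if the variable takes three. With two values, finitely many actions, and a fixed tie-breaking rule, every suboptimal policy after the initial one contains an action that the algorithm never uses again. So the iteration count is linear, with no assumption on discounting or ergodicity beyond $\beta<1$. A quantitative form of the argument handles continuous actions. With three values, the exogenous chain can force the algorithm to run a binary counter, even if the agent merely picks one of three modes and pays a constant fee to change it.

## 2. Markov Decision Process

I use the model of Bray (2019). The state is a pair $(x,y)$, where the exogenous variable $x$ takes $X$ values and the endogenous variable $y$ takes $Y$ values. Action $a$ lies in a compact set $\mathbb{a}$. It yields utility $u(a,x,y)$ and leads to $(x',y')$ with probability $f_x(x'|x)f_y(y'|a,x,y)$. Both $u$ and $f_y$ are continuous in $a$, and $\beta\in(0,1)$.

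Policy iteration (Howard 1960) starts from any policy $p_0$. Given $p_t$, it computes that policy's value function $v_t$ and sets

$$p_{t+1}(x,y)\in\arg\max_{a\in\mathbb{a}}\; u(a,x,y)+\beta\sum_{x',y'}f_x(x'|x)f_y(y'|a,x,y)\,v_t(x',y').$$

Relative and endogenous policy iteration generate the same policies (Bray 2019, proposition 1), so my results cover all three algorithms.

I assume that ties are broken by a *fixed rule*: the action selected at a state depends only on the set of maximizers there. This holds when the maximizer is unique, as Bray assumes, or when ties go to the first action in a list. A policy is $\epsilon$-optimal if its value is within $\epsilon$ of the optimal value $v^*$ in every state.

## 3. Variable Glossary

1. $A=|\mathbb{a}|$ is the number of actions, when this is finite.
2. $R=\max u-\min u$ is the range of the utility function.
3. $F_x$ is the exogenous state transition matrix.
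4. $|I|$ is the length of interval $I$, and $\mathbb{1}(\cdot)$ is the indicator function.

The remaining entries apply when $y\in\{0,1\}$.

5. $D_t(x)=v_t(x,1)-v_t(x,0)$ is the value difference.
6. $d_t=\beta F_xD_t$ is the continuation difference.
7. $g_{x,y}(z)=\max_a\{u(a,x,y)+zf_y(1|a,x,y)\}$ is the surplus function.
8. $q_{x,y}(z)$ is the value of $f_y(1|a,x,y)$ at the selected maximizer in entry 7.
9. $\sigma_x=q_{x,1}-q_{x,0}$ is the slope function.
10. $\ell_{x,z}(w)=g_{x,1}(z)-g_{x,0}(z)+\sigma_x(z)(w-z)$ is the tangent at $z$, evaluated at $w$.

## 4. Traditional Bounds

Ye (2011) proved that policy iteration is strongly polynomial when $\beta$ is fixed. Hansen et al. (2013) and Scherrer (2016) reduced his bound to

$$XY(A-1)\left\lceil\frac{1}{1-\beta}\log\frac{1}{1-\beta}\right\rceil$$

iterations. With compact actions, the standard contraction argument gives an $\epsilon$-optimal policy after about $\frac{1}{1-\beta}\log\frac{R}{\epsilon(1-\beta)}$ iterations (Puterman 2005).

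Bounds free of $\beta$ have required other structure. Akian and Gaubert (2013) assume that every policy returns quickly to one fixed state. Scherrer (2016) assumes that all policies have the same recurrent states, and his bound depends on their visit frequencies. Post and Ye (2015) treat deterministic transitions, but their algorithm changes one action at a time.

The closest positive result concerns optimal stopping, the case in which $y$ is binary and one of its values is absorbing. Here Bokanowski et al. (2009) give a linear bound, using the fact that the stopping region changes monotonically. That argument does not apply when the agent can move in both directions, and they treat problems with two obstacles by a different, nested algorithm.

On the negative side, Fearnley (2010) gave an exponential lower bound, Hollanders et al. (2012) extended it to discounted problems, and Zhong and Ye (2026) obtained one with deterministic transitions. These results do not restrict the number of endogenous states.

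## 5. Endogenous Bounds

My first result removes the discount factor from the iteration count.

**Proposition 1.** *Suppose that $Y=2$, that there are $A$ actions, and that ties are broken by a fixed rule. If $s\ge1$ and $p_s$ is not optimal, then some state-action pair used by $p_s$ is used by no later policy. Consequently, $p_t$ is optimal for all*

$$t\ge 2X(A-1)+1.$$

Policy iteration is therefore strongly polynomial on this class, even when $\beta$ is part of the input. The endogenous transitions may be random and may depend on $x$ in any way.

My second result removes the number of actions, at the price of a logarithm.

**Proposition 2.** *Suppose that $Y=2$, that the action space is compact, and that ties are broken by a fixed rule. For $0<\epsilon\le R$, policy $p_t$ is $\epsilon$-optimal for all*

$$t\ge 2+22X\log_2\frac{4R}{\epsilon(1-\beta)^3}.$$

Both results come from viewing policy iteration as Newton's method (Puterman and Brumelle 1979) on Bray's endogenous value function. When $Y=2$, the improvement step at $(x,y)$ maximizes $u(a,x,y)+d_{t-1}(x)f_y(1|a,x,y)$. Subtracting the two valuation equations at $x$ then gives

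$$D_t(x)=\ell_{x,\,d_{t-1}(x)}\big(d_t(x)\big),\qquad t\ge1. \tag{1}$$

Newton's method can overshoot, because it draws a tangent at one point and evaluates it at another. Lemma 1 limits the overshoot: if all these points lie in one interval, then all the outputs lie in an interval that is no longer. An oscillation in $D_t$ thus cannot sustain itself. It needs a tangent drawn outside the range of all later iterates, and each action can supply such a tangent only once. Lemma 2 shows that even a continuum of actions can supply only logarithmically many that matter.

These arguments have no analogue for three endogenous states. Define a *three-mode switching problem* as one in which $a,y\in\{0,1,2\}$, the next endogenous state is $y'=a$, and

$$u(a,x,y)=\pi(x,a)-\mathbb{1}(a\ne y)$$

for some profit function $\pi$.

**Proposition 3.** *Let $n\ge2$ and $1-2^{-n-21}\le\beta<1$. There is a three-mode switching problem with $X=156n+4$ and $|\pi|\le2$, and there is an initial policy, such that none of $p_0,\dots,p_{2^n}$ is $(1-\beta)/3$-optimal. No ties occur during these iterations.*

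For $\beta=1-2^{-n-21}$, the data are rational numbers of length polynomial in $n$. So policy iteration is not a polynomial-time algorithm on this class. Taking $n$ as large as possible also shows that the factor $1/(1-\beta)$ in the traditional bounds is already needed, up to logarithms, at $Y=3$.

**Corollary 1.** *For every $\beta\in[1-2^{-23},1)$, there is a three-mode switching problem with $O(\log\frac1{1-\beta})$ exogenous states on which policy iteration, from some initial policy, needs more than $2^{-22}/(1-\beta)$ iterations.*

In the construction, modes 0 and 1 take turns being the better mode. Mode 2 carries the agent through a logic circuit laid out in the exogenous chain. Each change of leader advances the circuit by one step, and the circuit then improves the trailing mode just enough to put it in the lead. The idea of driving two copies of a circuit with a clock is due to Fearnley and Savani (2015), who used it for Dantzig's pivoting rule.

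## 6. Illustration

Consider a market entry problem of the kind studied by Dixit (1989). The firm chooses whether to be active, $a\in\{0,1\}$, and $y$ records last period's choice. An active firm earns $\pi(x)$, and entry costs $K\ge0$. The optimal value difference solves

$$D=\min\{K,\max\{0,\ \pi+\beta F_xD\}\}.$$

Policy iteration is Newton's method for this two-obstacle equation. By Proposition 1, it finds an optimal policy within $2X+1$ iterations.

No bound below $X$ is possible. Let $x$ move along $1\to2\to\dots\to X$ and remain at $X$. Set $\pi(x)=-1$ for $x<X$, make $\pi(X)$ so large that an incumbent should always stay, and make entry prohibitively costly. Starting from the policy that is never active, the incumbent under $p_t$ stays in exactly the last $t$ states.

Now add Gumbel shocks, as in Bray's illustration. This amounts to letting the action be the probability of being active and adding its entropy to the utility. The maximizer is unique, so Proposition 2 applies. The bound improves on the traditional one when the horizon $1/(1-\beta)$ is large relative to $X$. It gives no improvement at Bray's parameters, $X=3{,}125$ and $\beta=0.95$.

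Finally, remove the shocks and let the firm choose between inactivity and two markets, with one fee for any change. Subtracting a function of $x$ from all profits does not affect the policies, so mode 0 can be normalized to earn nothing. Proposition 3 then shows that this model can require exponentially many iterations.

## 7. Conclusion

Bray (2019) showed that the endogenous variable governs the cost of valuing a policy. Its size also determines whether the number of policies is polynomial for all discount factors. With finitely many actions and a fixed tie-breaking rule, the worst case is linear for $Y=2$ and exponential for $Y=3$. The lower bound uses a purpose-built exogenous chain. I do not know whether it persists for the discretized autoregressions that are common in applications.

## Proofs

Lemmas 1 and 2 concern a single $x$, which I suppress. They use only three facts: $g_y$ is convex, $q_y(z)$ is a subgradient of $g_y$ at $z$, and $0\le q_y\le1$. Hence $q_y$ is nondecreasing, and

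$$\ell_{z'}(w')-\ell_z(w)=\int_z^{z'}\sigma(r)\,dr+\sigma(z')(w'-z')-\sigma(z)(w-z). \tag{2}$$

**Lemma 1.** *If $z,z',w,w'$ lie in a compact interval $I$, then $|\ell_{z'}(w')-\ell_z(w)|\le|I|$.*

**Proof.** Assume $z\le z'$. Write $w-z=\int_I[\mathbb{1}(r<w)-\mathbb{1}(r<z)]\,dr$, and likewise for $w'-z'$. Then (2) equals $\int_I\chi(r)\,dr$, where almost everywhere

$$\chi(r)=\begin{cases}\sigma(z)\mathbb{1}(r>w)-\sigma(z')\mathbb{1}(r>w'), & r<z,\\ -\sigma(z)\mathbb{1}(r<w)+\sigma(r)-\sigma(z')\mathbb{1}(r>w'), & z<r<z',\\ -\sigma(z)\mathbb{1}(r<w)+\sigma(z')\mathbb{1}(r<w'), & r>z'.\end{cases}$$

In each case, $\chi(r)$ is zero or, up to sign, an alternating sum $\sigma(r_1)-\sigma(r_2)+\cdots$ over at most three points $r_1\ge r_2\ge\cdots$. The corresponding alternating sum of $q_y$ lies in $[0,1]$, because $q_y$ is nondecreasing with values in $[0,1]$. Since $\sigma=q_1-q_0$, it follows that $|\chi|\le1$. □

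For the next two propositions, let $I_s(x)$ be the smallest closed interval containing $\{d_t(x):t\ge s\}$, and let

$$\omega_s=\max_x\sup_{t,t'\ge s}|D_t(x)-D_{t'}(x)|.$$

These are finite because $|D_t|\le R/(1-\beta)$. The definition of $d_t$ gives

$$|I_s(x)|\le\beta\omega_s. \tag{3}$$

**Proof of Proposition 1.** The proof has four parts. In the first three, fix $s\ge1$ and suppose that every state-action pair of $p_s$ is used again later.

1. Fix $x$, and let $z^*$ be the point of $I_s(x)$ nearest to $d_{s-1}(x)$. For each $y$, action $p_s(x,y)$ is selected at $d_{s-1}(x)$ and also at some point of $I_s(x)$. The monotone function $q_{x,y}$ is therefore constant between these two points, and $z^*$ lies between them. So $g_{x,y}$ has the same selected tangent at $z^*$ as at $d_{s-1}(x)$. This holds for both values of $y$, so $\ell_{x,d_{s-1}(x)}=\ell_{x,z^*}$.

2. By (1) and Point 1, every $D_t(x)$ with $t\ge s$ has the form $\ell_{x,z}(w)$ with $z,w\in I_s(x)$. Lemma 1 and (3) give $\omega_s\le\beta\omega_s$, so $\omega_s=0$.

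3. Point 2 implies that $d_t=d_s$ for $t\ge s$, and hence that $p_{s+1}=p_{s+2}=\cdots$. Every pair of $p_s$ is used again, so $p_s=p_{s+1}$. Thus $p_s$ is optimal, which proves the first claim.

4. If $p_1,\dots,p_T$ are all suboptimal, they contain $T$ distinct pairs that $p_{T+1}$ does not use. There are $2X(A-1)$ pairs that $p_{T+1}$ does not use, so $T\le2X(A-1)$. Values increase under policy iteration, so all policies after an optimal one are optimal. □

The final step of the next proof adapts the halving argument that Radzik (1992) used for Newton's method in one dimension.

**Lemma 2.** *Let $0<\eta\le W$. Let $I_0\supseteq I_1\supseteq\cdots$ be compact intervals with $|I_0|\le W$, where $I_{s-1}$ is the smallest interval containing $I_s$ and a point $z_s$. Call $s$ expansive if*

$$|\ell_{z'}(w')-\ell_{z_s}(w)|\ge|I_s|+\eta\quad\text{for some } z',w,w'\in I_s.$$

*Then at most $22L$ indices are expansive, where $L=1+\log_2(W/\eta)$.*

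**Proof.** The proof has seven parts.

1. If $s$ is expansive, Lemma 1 gives $|I_{s-1}|\ge|I_s|+\eta$. So $z_s\notin I_s$, and $z_s$ is an endpoint of $I_{s-1}$. At most $1+\log_{3/2}(W/\eta)\le2L$ expansive indices have $|I_{s-1}|>\frac32|I_s|$. Discard them.

2. Split the rest into four classes, according to the side of $I_s$ on which $z_s$ lies and the sign of $\ell_{z'}(w')-\ell_{z_s}(w)$. Exchanging $g_0$ and $g_1$ reverses the sign. Replacing $g_y(r)$ by $g_y(-r)+r$ and $q_y(r)$ by $1-q_y(-r)$, and reflecting all points, reverses the side and preserves the tangent values. It thus suffices to bound by $5L$ the class in which $z_s$ lies on the left and the sign is positive.

3. For $s$ in this class, write $z=z_s$, $I=I_s=[\alpha,\alpha']$, and $h=\alpha-z\le|I|/2$. Expression (2) equals $\int_z^\alpha(\sigma(r)-\sigma(z))\,dr+B$, where
$$B=\int_\alpha^{z'}\sigma(r)\,dr+\sigma(z')(w'-z')-\sigma(z)(w-\alpha).$$
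Since $\sigma(r)-\sigma(z)\le q_1(r)-q_1(z)$ for $r\ge z$,
$$h\,\big(q_1(\alpha)-q_1(z)\big)\ge\eta+|I|-B. \tag{4}$$
Because $B$ is affine in $(w,w')$, I may take $w$ and $w'$ to be endpoints of $I$. This leaves three cases.

4. Suppose $w'=\alpha$ and $w=\alpha'$. Then $B=\int_\alpha^{z'}(\sigma(r)-\sigma(z'))\,dr-\sigma(z)|I|$. The integrand is at most $q_0(z')-q_0(r)\le1-q_0(z)$, so $B\le|I|(1-q_1(z))$. Now (4) gives
$$q_1(\alpha)\ge2q_1(z)+\eta/W.$$
The value of $q_1$ at the left endpoint of $I_s$ never decreases with $s$ and never exceeds one. So this case occurs at most $L$ times.

5. Suppose $w'=\alpha'$. Then
$$B=\int_I\big[\sigma(\min\{r,z'\})-\sigma(z)\mathbb{1}(r<w)\big]\,dr\le\int_Iq_1.$$
With $\psi=1-q_1$, inequality (4) gives
$$h\,\big(\psi(z)-\psi(\alpha)\big)\ge\eta+\int_{I_s}\psi. \tag{5}$$

6. Suppose $w=w'=\alpha$. Then
$$B\le|I|\big(q_0(z')-q_0(\alpha)\big)-\int_\alpha^{z'}\big(q_1(z')-q_1(r)\big)\,dr.$$
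The left side of (4) is at most $|I|/2$, so $B>|I|/2$. Hence $q_0(\alpha)<\frac12<q_0(z')$. The constant $c=\inf\{q_1(r):q_0(r)>\frac12\}$, which does not depend on $s$, therefore satisfies $q_1(\alpha)\le c\le q_1(z')$. With $\psi=\max\{c-q_1,0\}$, we get $|I|-B\ge\int_I\psi$ and $q_1(\alpha)-q_1(z)=\psi(z)-\psi(\alpha)$. So (5) holds for this $\psi$.

7. Fix either choice of $\psi$. It is nonincreasing with values in $[0,1]$, and (5) implies $\psi(z)\ge\eta/W$. So (5) holds with $\psi(\alpha)\le\psi(z)/2$ at most $L$ times. When it holds with $\psi(\alpha)>\psi(z)/2$,
$$\int_{I_{s-1}}\psi\ \ge\ \int_{I_s}\psi+h\psi(\alpha)\ \ge\ 2\int_{I_s}\psi+\eta.$$
These integrals are nonincreasing in $s$ and at most $W$, so this also happens at most $L$ times. Points 5 and 6 thus contribute at most $2L$ indices each, and Point 4 contributes at most $L$. □

**Proof of Proposition 2.** Set $\delta=\epsilon(1-\beta)$, $\eta=(1-\beta)\delta$, and $W=2R/(1-\beta)$. The proof has three parts.

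1. Suppose $s\ge1$ and $\omega_s>\delta$. Then $\omega_s>\beta\omega_s+\eta$. By (3), there are $x$ and $t'>t\ge s$ with $|D_t(x)-D_{t'}(x)|>|I_s(x)|+\eta$. Lemma 1 and (1) force $t=s$. So $s$ is expansive at $x$, with $z_s=d_{s-1}(x)$.

2. By Lemma 2, Point 1 applies to at most $S=22X\log_2\frac{4R}{\epsilon(1-\beta)^3}$ indices. Since $\omega_s$ is nonincreasing, $\omega_s\le\delta$ for all $s>S$.

3. Policy iteration satisfies $v_t\to v^*$ (Puterman 2005). So for $s>S$, the vector $d_s$ is within $\delta$ of the optimal continuation difference. Each action of $p_{s+1}$ then attains the maximum in the optimal Bellman equation to within $\delta$, because $0\le f_y\le1$. Summing these discounted losses gives $v^*-v_{s+1}\le\delta/(1-\beta)=\epsilon$. □

**Lemma 3.** *Let $n\ge2$, $N=2^n-1$, and $M=13n$. There are binary sequences $G_0,\dots,G_{M-1}$, called gates, and nonempty index sets $J_0,\dots,J_{M-1}$ such that*

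1. *$G_i(j+1)=1$ if and only if $G_{i'}(j)=0$ for all $i'\in J_i$, and*
2. *$\sum_{i<n}2^iG_i(j)=N-j$ for $0\le j\le N$.*

**Proof.** The first property says that each gate is the NOR of its inputs one step earlier. Let $z_i(j)$ be bit $i$ of $j \bmod 2^n$, and let a bar denote the complement. Adding four flips bit $i$ exactly when $\gamma_i=1$, where $\gamma_0=\gamma_1=z_0\bar z_0=0$ and $\gamma_i=\prod_{2\le i'<i}z_{i'}$ for $i\ge2$. For each $i<n$, take the following 13 sequences, indexed by $j$:

- Layer 0 holds $z_i$ and $\bar z_i$, evaluated at $j$.
- Layer 1 holds $z_i$, $\bar z_i$, and $\gamma_i$, evaluated at $j-1$.
- Layer 2 holds $z_i$, $\bar z_i$, $\gamma_i$, and $\bar\gamma_i$, evaluated at $j-2$.
- Layer 3 holds $z_i\gamma_i$, $\bar z_i\bar\gamma_i$, $z_i\bar\gamma_i$, and $\bar z_i\gamma_i$, evaluated at $j-3$.

A product is the NOR of the complements of its factors. So each gate in layers 1–3 is a NOR of gates in the preceding layer. Also, $z_i(j+1)$ is the exclusive or of $z_i(j-3)$ and $\gamma_i(j-3)$. It is therefore the NOR of the first two layer-3 gates, and $\bar z_i(j+1)$ is the NOR of the other two. Replace any empty input set by a gate that is identically zero. Finally, let $G_0,\dots,G_{n-1}$ be the layer-0 gates $\bar z_0,\dots,\bar z_{n-1}$. □

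**Proof of Proposition 3.** I first build a problem in which only certain moves are permitted, and then convert it to a switching problem. The proof has nine parts.

1. *Constants.* Take $N$, $M$, and the gates from Lemma 3. Define
$$\kappa=\frac\beta2,\qquad \lambda=\frac{\kappa^2}{1-\kappa-\kappa^2}\in(0,1),\qquad H=\frac{\lambda}{1-\lambda}=\frac{\beta^2}{2(1-\beta)(2+\beta)}.$$
Set $b_l=8^{-l}$ for $0\le l\le4$, and set
$$b_5=\frac{3N}{\kappa H},\qquad \zeta=\frac{\kappa b_5}{2M}.$$
Since $\kappa H\ge\frac1{13(1-\beta)}$, we have $b_5\le39N(1-\beta)<8^{-5}$. Hence $\kappa b_{l-1}\ge3b_l$ for $1\le l\le5$, and $0<\zeta<1$.

2. *The restricted problem.* There are two *sides* $k\in\{0,1\}$, and $\bar k=1-k$. Side $k$ has an *exit* $e_k$, a *hub* $h_k$, and *cells* $(k,i,l)$ for $0\le i<M$ and levels $0\le l\le5$. This gives $12M+4=156n+4$ exogenous states.

   From an exit, the exogenous chain moves to $h_0$ or $h_1$ with equal probability. Every other state $x$ has a distribution $\mu_x$ over the cells of one side. With probability $1/2$, the next state is drawn from $\mu_x$. Otherwise it is the exit of the side on which $\mu_x$ lives.

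   At each $x$, one mode is the *deciding mode*. An agent in either other mode must remain in it and earns zero. At $e_k$, the deciding mode is 2, and it must move to mode $k$, earning zero. Elsewhere, the deciding mode has two options, *go* and *stop*, listed as (next mode, utility):

   | State $x$ | Distribution $\mu_x$ | Deciding mode | Go | Stop |
   |---|---|---|---|---|
   | $h_k$ | mass $2^i/N$ on $(k,i,5)$, for $i<n$ | $k$ | $(2,\,0)$ | $(\bar k,\,-1)$ |
   | $(k,i,0)$ | uniform on $(\bar k,i',5)$, for $i'\in J_i$ | $2$ | $(2,\,\zeta-3)$ | $(k,\,0)$ |
   | $(k,i,l)$, $l\ge1$ | unit mass on $(k,i,l-1)$ | $2$ | $(2,\,0)$ | $(k,\,-b_l)$ |

3. *Valuation.* Fix a permitted policy with value $v$. Let $E_k=\kappa\big(v(h_0,k)+v(h_1,k)\big)$, so that $v(e_0,k)=v(e_1,k)=v(e_k,2)=E_k$. On the cells, $v(x,k)=\kappa E_k+\kappa\sum_{x'}\mu_x(x')v(x',k)$. The unique solution is the constant $O_k=\kappa E_k/(1-\kappa)$. It follows that $v(h_{\bar k},k)=O_k$, and substituting into $E_k$ gives
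$$O_k=\lambda\,v(h_k,k). \tag{6}$$
Define the *shortfall* of a side-$k$ cell $x$ as $s(x)=O_k-v(x,2)$. At any hub or cell $x$, moving to mode $k\in\{0,1\}$ has discounted continuation value $O_k$. Moving to mode 2 has discounted continuation value $O_{k'}-\kappa\mu_xs$, where $k'$ is the side on which $\mu_x$ lives and $\mu_xs$ is the mean shortfall under $\mu_x$.

   Let $T_k=\kappa\mu_{h_k}s$ and $c_k=\sum_{i<n}2^is(k,i,5)/b_5$, so that $HT_k=3c_k$. The advantage of going over stopping is
$$\begin{aligned}&O_k-O_{\bar k}+1-T_k&&\text{at } h_k,\\ &O_{\bar k}-O_k-3+\zeta-\kappa\mu_xs&&\text{at } x=(k,i,0),\\ &b_l-\kappa\,s(k,i,l-1)&&\text{at }(k,i,l),\ l\ge1.\end{aligned} \tag{7}$$
By (6), $O_k=-3c_k$ if $h_k$ goes, and $O_k=\lambda(O_{\bar k}-1)$ if $h_k$ stops.

4. *The policies.* For $j\ge1$ and $r\in\{0,1,2\}$, define policy $P_{3j+r}$ as follows. From now on, $k=j\bmod2$. Side $k$ *carries* the vector $G(j)$ and has *age* $r$. Side $\bar k$ carries $G(j-1)$ and has age $r+3$. On a side that carries $G$ and has age $m$:
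   - cell $(i,0)$ goes if and only if $G_i=1$ and $m=0$;
   - cell $(i,l)$ with $l\ge1$ stops if and only if $G_i=1$ and $1\le m\le l$.

   Hub $h_{\bar k}$ goes. Hub $h_k$ stops if $r\le1$ and goes if $r=2$.

   Points 5–8 show that, for $1\le j\le N-1$, the improvement step maps $P_{3j+r}$ to $P_{3j+r+1}$ without ties.

5. *Shortfalls.* If $G_i=0$, all six cells of gate $i$ on that side have shortfall zero. If $G_i=1$ and $m\ge1$, the shortfall is zero at levels $l<m$ and $b_l$ at levels $l\ge m$. So on a side of positive age, level 5 has shortfall $b_5G_i$. Lemma 3 then gives $c_{\bar k}=N-j+1$, and $c_k=N-j$ if $r\ge1$. On a side of positive age, $T$ lies in $[0,\kappa b_5]\subset[0,1)$.

   If $r\le1$, Point 3 gives
$$O_{\bar k}-O_k=\lambda(1-T_{\bar k})\in(0,1). \tag{8}$$
If $r=0$ and $G_i(j)=1$, it follows that $s(k,i,0)\ge2-\zeta\ge b_0$. The cells above it all go, so $s(k,i,l)=\kappa^ls(k,i,0)\ge3b_l$ for $l\ge1$. Therefore, when $r=0$,
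$$c_k\ge3(N-j)\ge c_{\bar k}+1.$$
In all cases, every shortfall is nonnegative.

6. *Improvement at levels $l\ge1$.* By Point 5, the shortfall at level $l-1$ is at least $b_{l-1}$ if $G_i=1$ and $m\le l-1$, and is zero otherwise. By (7), the cell stops next if and only if $G_i=1$ and $m+1\le l$. This is the prescription for age $m+1$ when $m\le4$. When $m=5$, all these cells go, which is the prescription for age zero.

7. *Improvement elsewhere when $r\le1$.* By (7) and (8), every level-0 cell stops next, and $h_{\bar k}$ goes. The advantage of going at $h_k$, multiplied by $H$, is
$$H\big(1-\lambda+\lambda T_{\bar k}-T_k\big)=\lambda(1-T_{\bar k})+3(c_{\bar k}-c_k).$$
By Point 5, this is negative for $r=0$ and positive for $r=1$, as required.

8. *Improvement elsewhere when $r=2$.* Both hubs go, so $O_k-O_{\bar k}=3(c_{\bar k}-c_k)=3$. By (7), $h_k$ goes next, $h_{\bar k}$ stops, and the level-0 cells of side $k$ stop. At $(\bar k,i,0)$, the advantage of going is
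$$\zeta-\frac{\kappa b_5}{|J_i|}\sum_{i'\in J_i}G_{i'}(j).$$
This equals $\zeta$ if $G_i(j+1)=1$ and is at most $-\zeta$ otherwise. So side $\bar k$ next carries $G(j+1)$ at age zero, as required.

   Starting from $p_0=P_3$, the algorithm thus visits $P_3,\dots,P_{3N-1}$, and there are $3N-3>2^n$ of these policies. Each has $O_0\le-3$, by Points 3 and 5. The policy that stops at level 0 and goes everywhere else earns zero in every state. So each visited policy is suboptimal by at least 3.

9. *Conversion to a switching problem.* Let $C=8/(1-\beta)$, and let $y_x$ be the deciding mode at $x$. Let $\rho(x,a)\in[-3,0]$ be the deciding mode's utility from moving to $a$ when that move is permitted, and let $\rho(x,a)=-C/2$ otherwise. Define
$$\begin{aligned}\theta(x,a)&=\rho(x,a)+C\,\mathbb{1}(a\ne y_x),\\ \phi(x,y)&=\theta(x,y)\,\mathbb{1}(y\ne y_x),\\ u'(a,x,y)&=\theta(x,a)-\phi(x,y)-C\,\mathbb{1}(a\ne y).\end{aligned}$$
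If $y=y_x$, then $u'=\rho(x,a)$. If $a=y\ne y_x$, then $u'=0$. In the remaining case, $u'\le\rho(x,a)-\rho(x,y)-C\le-C/2$. So $u'$ agrees with the restricted problem on permitted moves and is at most $-4/(1-\beta)$ on all others. Permitted policies have values in $[-3/(1-\beta),0]$, so improving one never selects a forbidden move. The run is therefore unchanged when all moves are allowed.

   Now apply the reward shaping of Ng et al. (1999): add $\phi(x,y)-\beta\sum_{x'}f_x(x'|x)\phi(x',a)$ to $u'$. This adds $\phi$ to every policy's value and changes no improvement step. Dividing by $C$ gives utility $\pi(x,a)-\mathbb{1}(a\ne y)$, where
$$\pi(x,a)=\frac1C\Big(\theta(x,a)-\beta\sum_{x'}f_x(x'|x)\phi(x',a)\Big)\in[-2,2].$$
Each of $p_0,\dots,p_{2^n}$ is now suboptimal by at least $3/C>(1-\beta)/3$. □

**Proof of Corollary 1.** Apply Proposition 3 with $n=\lfloor\log_2\frac1{1-\beta}\rfloor-21$. □

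## References

Akian M, Gaubert S (2013) Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. Preprint, arXiv:1310.4953.

Bokanowski O, Maroso S, Zidani H (2009) Some convergence results for Howard's algorithm. *SIAM J. Numer. Anal.* 47(4):3001–3026.

Bray RL (2019) Markov decision processes with exogenous variables. *Management Sci.* 65(10):4598–4606.

Dixit A (1989) Entry and exit decisions under uncertainty. *J. Political Econom.* 97(3):620–638.

Fearnley J (2010) Exponential lower bounds for policy iteration. *Proc. 37th Internat. Colloquium on Automata, Languages and Programming*.

Fearnley J, Savani R (2015) The complexity of the simplex method. *Proc. 47th ACM Sympos. Theory of Computing*.

Hansen TD, Miltersen PB, Zwick U (2013) Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *J. ACM* 60(1).

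Hollanders R, Delvenne JC, Jungers RM (2012) The complexity of policy iteration is exponential for discounted Markov decision processes. *Proc. 51st IEEE Conf. Decision and Control*.

Howard RA (1960) *Dynamic Programming and Markov Processes* (MIT Press, Cambridge, MA).

Ng AY, Harada D, Russell S (1999) Policy invariance under reward transformations: Theory and application to reward shaping. *Proc. 16th Internat. Conf. Machine Learning*.

Post I, Ye Y (2015) The simplex method is strongly polynomial for deterministic Markov decision processes. *Math. Oper. Res.* 40(4):859–868.

Puterman ML (2005) *Markov Decision Processes: Discrete Stochastic Dynamic Programming* (John Wiley & Sons, Hoboken, NJ).

Puterman ML, Brumelle SL (1979) On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.* 4(1):60–69.

Radzik T (1992) Newton's method for fractional combinatorial optimization. *Proc. 33rd IEEE Sympos. Foundations of Computer Science*.

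Scherrer B (2016) Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.* 41(3):758–774.

Ye Y (2011) The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* 36(4):593–603.

Zhong H, Ye Y (2026) Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. Preprint, arXiv:2609.40147.
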